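# Entanglement Coordination Rates for Nonlocal Correlations Are Maximally Non-Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** The qubit rate needed to simulate a nonlocal correlation over a broadcast network, with two receivers who cannot communicate, is shown to be as far from additive as possible. For every $k$, every $\varepsilon\in(0,1)$, and all sufficiently large $N$, we construct $k$ correlations, each with a specified distribution of correlated questions, such that: (1) each one alone requires at least $(1-\varepsilon)N$ qubits per copy, with an exponential strong converse; (2) $N$ EPR pairs and common randomness generate all $k$ of them, exactly and independently; (3) their uniform mixture requires at least $(1-\varepsilon)N$ ebits for one copy, whereas its asymptotic rate is $(1\pm\varepsilon)N/k$. Thus, the direct sum property for entanglement in two-player games fails by an unbounded factor. We also show that, up to scale and an arbitrarily small relative error, monotonicity, subadditivity, and homogeneity are the only constraints on the joint rate of independent correlations.

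## I. Introduction

Bell experiments, multi-prover proofs, and device-independent cryptography all rely on entanglement that has to be distributed in advance. Coordination theory [1] measures such a cost by a rate. In the broadcast network of Nator and Pereg [2], Alice sends qubits to Bob and Charlie. The two receivers are then given question sequences $X^n$ and $Y^n$, and they produce outputs $B^n$ and $C^n$ without communicating. The result should resemble $n$ independent copies of a target $\omega$.

*Additive rates.* With classical links and no questions, the optimal rate is Wyner's common information [3]. For a pure bipartite target state, it is the entropy of entanglement. For targets that are pure given the questions, the region stated in [2] is
$$Q_1\ge H(B|X)_\omega,\qquad Q_2\ge H(C|Y)_\omega . \tag{1}$$
These expressions involve one copy of the target, and they add over independent targets.

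*Nonlocal correlations.* A central motivation in [2], [4] is to determine the resources for a strategy in a nonlocal game. Here the outputs are classical and random, so the purity assumption fails. Let $Q(\omega)$ be the optimal qubit rate. A natural code selects the least entangled state that generates one copy of $\omega$ and compresses many copies of it. Is this optimal, at least within a constant factor? Does $Q$ add over independent targets? The following lines of work are the closest to these questions.

1. **Dimension of product correlations.** Sikora, Varvitsiotis, and Wei [5] gave a lower bound on the dimension needed to generate a correlation exactly. Their bound is multiplicative, so joint generation saves nothing whenever it is tight.

2. **Parallel tests.** Parallel self-testing shows that $n$ CHSH or magic square games need $n$ times the entanglement of one, provided that the error decreases sufficiently fast with $n$ [6]. Arnon-Friedman and Yuen [7] proved a noise-tolerant $\Omega(n)$ bound for every game with a quantum advantage. Their constant depends on the advantage, the noise, and the number of answers, and not on the entanglement needed for one game.

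3. **Tests with short answers.** Natarajan and Vidick [8] and Chao et al. [9] certify many EPR pairs while measuring few observables. Our games belong to this tradition.

4. **Recycling of nonlocality.** One pair of qubits can give CHSH violations to a sequence of observers [10], [11]. Each test only has to show some violation. The tests need not be independent, and they need not each require the whole state.

5. **Cost of states and channels.** The entanglement of formation is not additive [12], [13], and non-additivity of the entanglement cost of states was recently reported in [14]. Those results prescribe the state, whereas a correlation allows any state and any measurements. May [15] raises the corresponding repetition question for nonlocal quantum computation.

*Non-additive coordination.* We answer both questions in the negative. For every $k$ and $\varepsilon$, and all sufficiently large $N$, we construct targets $\omega_1,\dots,\omega_k$ with finite alphabets and correlated questions such that
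$$Q(\omega_j)\ge(1-\varepsilon)N\quad\text{for all } j,\qquad Q(\omega_1\otimes\cdots\otimes\omega_k)\le(1+\varepsilon)N .$$
A product costs at least as much as each factor, so this is essentially the largest possible saving. We also obtain a single target whose rate is about $k$ times smaller than the entanglement needed for one copy, even an approximate one. We are not aware of an earlier example in which the asymptotic rate of two-player correlations is not additive.

In our games, the players measure a few commuting Pauli operators on $N$ EPR pairs. This damages a small subsystem, which Bob can locate and Charlie cannot. The remaining state cannot serve for another instance of the same game. It can serve for a larger game, in which Bob submits a list of answers, one for each possible error. The larger game compares enough bits that the list is of almost no help to players with less entanglement. A random symmetry between games makes the answers exactly independent.

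The converse is a fourth-moment argument in the spirit of linearity testing and uniformity norms [16], [17]. It exploits the signs behind the Mermin–Peres square [18]. The symmetrization is a form of twirling [19], and common randomness is removed by sampling, as in [3], [20]. The idea that long answers can couple parallel instances of a game goes back to Feige and Verbitsky [21].

Section II gives the model and results, and Section III describes the games. Sections IV–VI contain the analysis. Section VII discusses the limitations.

## II. Model Definitions and Results

Logarithms are to base 2. All alphabets are finite, and all Hilbert spaces are finite-dimensional. We write $\|\cdot\|_p$ for the Schatten norm. The entanglement of formation $E_F(\rho)$ is the least average entropy of entanglement over pure-state decompositions of $\rho$.

### A. Broadcast network

We use the network of [2], with classical outputs and no output for Alice. A *target* is a distribution
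$$\omega(x,y,b,c)=p_{XY}(x,y)\,P(b,c|x,y),$$
where $P$ arises from local measurements on a bipartite state. In a product $\omega\otimes\omega'$, the factors are independent, and each receiver handles his part of both.

**Definition 1.** A coordination code of length $n$ consists of a state $\rho_{M_1M_2}$ and POVMs $\{F_{b^n|x^n}\}$ on $M_1$ and $\{\Lambda_{c^n|y^n}\}$ on $M_2$. Alice sends $M_1$ to Bob and $M_2$ to Charlie. The code generates
$$\widehat\omega(x^n,y^n,b^n,c^n)=p_{XY}^{\otimes n}(x^n,y^n)\operatorname{Tr}\big[(F_{b^n|x^n}\otimes\Lambda_{c^n|y^n})\rho_{M_1M_2}\big].$$

**Definition 2.** A pair $(Q_1,Q_2)$ is achievable if, for all $\eta,\delta>0$ and all large $n$, some code has $\log\dim M_i\le n(Q_i+\delta)$ for $i=1,2$ and $\|\widehat\omega-\omega^{\otimes n}\|_1\le\eta$. The *coordination rate* $Q(\omega)$ is the least $Q$ for which $(Q,Q)$ is achievable.

Common randomness is not free in this definition. Alice has to send it over the links.

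**Remark 1.** The achievable region is $\{Q_1,Q_2\ge Q(\omega)\}$. Indeed, purify $\rho_{M_1M_2}$, attach the purifying system to the larger message, and restrict both sides to the Schmidt support. Neither message is then larger than the smaller original one.

A strategy has *Schmidt number* at most $D$ if its state is a mixture of pure states of Schmidt rank at most $D$. This includes every code in which one message has dimension at most $D$, even if unlimited common randomness is added.

### B. Product targets

A game consists of a question distribution and a winning condition. A target is *perfect* for a game if it has the same question distribution and wins with probability one.

**Theorem 1.** Let $k\ge1$ and $\varepsilon\in(0,1)$. There is $N_0=(2/\varepsilon)^{O(k)}$ such that, for every integer $N\ge N_0$, there are two-player games $G_1,\dots,G_k$ with correlated questions, and perfect targets $\omega_1,\dots,\omega_k$ for them, with the following properties.

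(a) With $N$ EPR pairs and common randomness, Bob and Charlie can generate $\omega_1\otimes\cdots\otimes\omega_k$ exactly, without communication.

(b) For every $j$ and $n\ge1$, a strategy of Schmidt number at most $2^{(1-\varepsilon)nN}$ wins all of $n$ independent instances of $G_j$ with probability at most $2^{-4n/\varepsilon}$.

(c) For all nonnegative integers $m_1,\dots,m_k$,
$$(1-\varepsilon)N\max_j m_j\;\le\;Q\Big(\bigotimes_{j=1}^k\omega_j^{\otimes m_j}\Big)\;\le\;(1+\varepsilon)N\max_j m_j .$$

The answer alphabets depend only on $k$ and $\varepsilon$.

Theorem 1 is proved in Section IV.

**Example 1.** Take $k=100$ and $\varepsilon=0.1$. Separate codes for the targets need a total rate of at least $90N$. A joint code needs at most $1.1N$.

**Remark 2.** For fixed $k$ and $\varepsilon$, the entropies in (1) stay bounded as $N$ grows, while $Q(\omega_j)\to\infty$. Hence (1) does not extend to classical answers, as it is used in the discussion of games in [2].

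### C. A single target

Let $\overline G$ be the game in which the referee chooses a uniform level $J\in\{1,\dots,k\}$, announces it to both players, and plays $G_J$. Let $\overline\omega$ be the corresponding mixture of the targets, with $J$ included in both questions.

**Theorem 2.** With the parameters of Theorem 1:

(a) Every state $\rho$ with which one instance of $\overline G$ can be won with probability $\gamma$ satisfies $E_F(\rho)\ge(\gamma-\varepsilon)N$.

(b) The coordination rate satisfies
$$(1-\varepsilon)\frac Nk\le Q(\overline\omega)\le(1+\varepsilon)\frac Nk .$$
The upper bound is achieved by codes in which each instance is answered before the next questions arrive.

Theorem 2 is proved in Section V. By part (a), generating one copy of $\overline\omega$ within total variation distance $\delta$ requires $(1-\delta-\varepsilon)N$ ebits. For fixed $\varepsilon$, we may take $k$ of order $\log N$.

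### D. Cost profiles

For arbitrary targets $\tau_1,\dots,\tau_h$, consider the function $m\mapsto Q(\bigotimes_i\tau_i^{\otimes m_i})$ on nonnegative integer vectors. It is subadditive, since codes can run side by side. It is homogeneous, by regrouping blocks. It is nondecreasing, since a factor can be removed by fixing its questions to a value whose error is at most the average. These properties essentially characterize the possible functions.

**Corollary 3.** Let $f:\mathbb R_+^h\to\mathbb R_+$ be nondecreasing, subadditive, positively homogeneous, and positive away from $0$. For every $\varepsilon\in(0,1)$, there are targets $\tau_1,\dots,\tau_h$ with correlated questions and a scale $\lambda>0$ such that
$$(1-\varepsilon)\lambda f(m)\le Q\Big(\bigotimes_{i=1}^h\tau_i^{\otimes m_i}\Big)\le(1+\varepsilon)\lambda f(m)$$
for all nonnegative integer vectors $m$.

Corollary 3 is proved in Section VI.

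## III. Nonlocal Games

### A. Pauli measurements

Let $\mathcal V=\mathbb F_2^{2N}$. For $p=(p',p'')\in\mathcal V$, let
$$W_p=\varphi(p)\,\mathsf X^{p'}\mathsf Z^{p''}$$
be the corresponding tensor product of $N$ Hermitian Pauli matrices, where $\varphi(p)$ is a phase. Put
$$d(p,u)=p''\cdot u',\qquad [p,u]=d(p,u)+d(u,p)\pmod 2 .$$
Then
$$\mathsf X^{p'}\mathsf Z^{p''}\,\mathsf X^{u'}\mathsf Z^{u''}=(-1)^{d(p,u)}\,\mathsf X^{p'+u'}\mathsf Z^{p''+u''}, \tag{2}$$
and $W_p$ commutes with $W_u$ exactly when $[p,u]=0$.

A tuple or subspace is *isotropic* if $[\cdot,\cdot]$ vanishes on it. A subspace $S$ is *nondegenerate* if $S\cap S^\perp=\{0\}$. We use two standard facts about the group $\mathrm{Sp}(\mathcal V)$ of linear maps that preserve $[\cdot,\cdot]$.

- It acts transitively on the isotropic subspaces of a given dimension, and on the nondegenerate subspaces of a given dimension (Witt's theorem).
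- Each $g\in\mathrm{Sp}(\mathcal V)$ has a Clifford unitary $K_g$ with $K_gW_pK_g^\dagger=\pm W_{gp}$ for all $p$.

A *valuation* of an isotropic subspace $U$ is a function $\chi:U\to\{\pm1\}$ such that $\chi(p)\chi(u)=\theta\,\chi(p+u)$ whenever $W_pW_u=\theta W_{p+u}$. The valuations are the possible outcomes of jointly measuring $W_p$, $p\in U$. Their values on a basis are arbitrary, and any two differ by a character of $U$. We fix a basis of each $U$, thereby identifying its valuations with $\mathbb F_2^{\dim U}$.

Let $|\Phi\rangle$ denote $N$ EPR pairs. The Bell basis is $|\Phi_e\rangle=(W_e\otimes 1)|\Phi\rangle$, $e\in\mathcal V$. It satisfies
$$(W_p\otimes W_p^{T})|\Phi_e\rangle=(-1)^{[e,p]}|\Phi_e\rangle,\qquad (K_g\otimes\overline{K_g})|\Phi_e\rangle=\pm|\Phi_{ge}\rangle . \tag{3}$$
We call these $N$ pairs of qubits, in whatever state, a *register*.

### B. The list game

The game $G(\ell,s)$ is defined as follows, with $r=5s$.

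1. **Questions.** Bob receives a uniformly random isotropic subspace $U$ of dimension $r$. Charlie receives $y=(y(1),\dots,y(s))$, whose entries are independent and uniform in $U$.
2. **Answers.** Bob returns a list of valuations of $U$, which must be an affine subspace of $\mathbb F_2^r$ of dimension at most $2\ell$. Charlie returns $c\in\{\pm1\}^s$.
3. **Winning condition.** Some $\chi$ in Bob's list satisfies $\chi(y(i))=c(i)$ for all $i$.

Given $k$ and $\varepsilon$, set
$$q=\lceil4/\varepsilon\rceil,\qquad \ell_1=0,\qquad s_j=8q(\ell_j+q),\qquad \ell_{j+1}=\ell_j+5s_j .$$
Thus $s_j=8q^2(40q+1)^{j-1}$. We take
$$G_j=G(\ell_j,s_j),\qquad N_0=25\,k\,q\,s_k^2 . \tag{4}$$
In particular, $\ell_{k+1}\le N$. The answer alphabets of $G_j$ satisfy
$$\log\big(|\mathcal B_j||\mathcal C_j|\big)\le5s_j(2\ell_j+1)+s_j\le s_j^2 . \tag{5}$$

### C. The target correlations

Define
$$\sigma_\ell=\mathbb E_S\Big[\,|S\rangle\langle S|\otimes\frac1{|S|}\sum_{e\in S}|\Phi_e\rangle\langle\Phi_e|\,\Big],$$
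where $S$ is a uniformly random nondegenerate subspace of dimension $2\ell$. Bob holds the classical record of $S$. Note that $\sigma_0$ consists of $N$ EPR pairs.

The target $\omega_j$ is obtained by playing $G_j$ on $\sigma_{\ell_j}$ as follows. Bob measures $W_p$, $p\in U$, obtains $\chi$, and returns the list
$$\big\{\,p\mapsto(-1)^{[e,p]}\chi(p)\;:\;e\in S\,\big\}. \tag{6}$$
Charlie measures $W_{y(1)}^T,\dots,W_{y(s_j)}^T$ and returns the outcomes. On $|\Phi_e\rangle$, equation (3) gives $c(i)=(-1)^{[e,y(i)]}\chi(y(i))$. Hence $\omega_j$ is perfect for $G_j$.

### D. Sequential game

In [2], performance over $n$ instances is also measured by $\pi_n$, the smallest of the $n$ individual winning probabilities. The separation persists under this weaker criterion, which tolerates constant noise in each instance.

**Corollary 4.** Fix $j$, $\gamma\in(0,1]$, and $0\le Q<(\gamma-\varepsilon)N$. For all large $n$, a strategy for $n$ instances of $G_j$ with Schmidt number at most $2^{nQ}$ has $\pi_n<\gamma$.

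*Proof.* We have $\gamma>\varepsilon$ and $Q<(1-\varepsilon)\gamma N$. Choose $\gamma'\in(\varepsilon,\gamma)$ with $Q\le(1-\varepsilon)\gamma'N$. Apply Theorem 1(b) to each set of $\lceil\gamma'n\rceil$ instances, fixing the questions outside it. By the union bound, at least $\gamma'n$ instances are won with probability at most $2^n2^{-4\gamma'n/\varepsilon}\le2^{-3n}$. Therefore $\pi_n\le\gamma'+2^{-3n}$. ∎

## IV. Product Target Analysis

We prove Theorem 1.

### A. Achievability proof

The first lemma erases the history of a register.

**Lemma 1.** Suppose that Bob knows a nondegenerate subspace $S'$ of dimension $2\ell'$, and that the state of the register is supported on $\operatorname{span}\{|\Phi_e\rangle:e\in S'\}$. Local operations and common randomness turn this into $\sigma_{\ell'}$. The operations do not depend on the state, and Charlie's operations do not depend on $S'$.

*Proof.* The players take three steps.

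1. They apply $W_w\otimes W_w^T$ for a common uniform $w\in\mathcal V$. By (3), the state becomes diagonal in the Bell basis, with its label in $S'$.
2. Bob applies $W_f$ for a private uniform $f\in S'$. The label becomes uniform on $S'$.
3. They apply $K_g\otimes\overline{K_g}$ for a common uniform $g\in\mathrm{Sp}(\mathcal V)$, and Bob records $S=gS'$.

They then discard $w,f,g$. By Witt's theorem, $S$ is uniform. By (3), the label is uniform on $S$, given $S$. ∎

*Encoding.* The players start from $\sigma_0$. For $j=1,\dots,k$, they proceed as follows.

A) They answer the questions of $G_j$ as in Section III-C, using projective measurements.

B) Bob chooses a nondegenerate subspace $S'\supseteq S+U$ of dimension $2\ell_{j+1}$.

C) They apply Lemma 1, with fresh randomness.

To see that $S'$ exists, add the $5s_j$ basis vectors of $U$ one at a time. At each step, take the component $u$ of the new vector in the orthogonal complement of the current subspace. If $u=0$, replace it by any nonzero vector of that complement. Adjoin $u$ and a vector $v$ of the complement with $[u,v]=1$. The subspace remains nondegenerate, and its dimension grows by two.

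*Error analysis.* Bob's projectors are linear combinations of $W_p$, $p\in U$. Since all of Charlie's vectors lie in $U$, his projectors are linear combinations of $W_p^T$, $p\in U$. Either operator maps $|\Phi_e\rangle$ to a multiple of $|\Phi_{e+p}\rangle$. Thus, given $S$, the questions, and both outcomes, the register is supported on the Bell vectors with labels in $S+U\subseteq S'$.

Lemma 1 therefore applies. Conditioned on all questions and answers of games $1,\dots,j$, the register and Bob's new record are exactly in the state $\sigma_{\ell_{j+1}}$. Hence game $j+1$ has distribution $\omega_{j+1}$, independently of the earlier games. This proves part (a).

Next, we account for the common randomness.

**Lemma 2.** Suppose that a strategy uses common randomness, and that each question pair admits at most $L$ answer pairs. For every $M\ge1$, the common randomness can be replaced by a uniform variable with $M$ values, changing the joint distribution by at most $\sqrt{L/M}$ in $\ell_1$ distance.

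*Proof.* Let $P_z$ be the correlation when the common randomness equals $z$, and let $P=\mathbb E P_Z$. Draw independent samples $Z_1,\dots,Z_M$. The variance of $P_Z(b,c|x,y)$ is at most $P(b,c|x,y)$. Hence, for each $(x,y)$,
$$\mathbb E\sum_{b,c}\Big|\frac1M\sum_{i=1}^MP_{Z_i}(b,c|x,y)-P(b,c|x,y)\Big|\le\sum_{b,c}\sqrt{\frac{P(b,c|x,y)}M}\le\sqrt{\frac LM}.$$
Average over $(x,y)$, and fix a sample that meets the bound. ∎

Let $m=\max_jm_j$. For a block of length $n$, Alice distributes $nm$ registers. The players run the protocol above on each register, playing $G_j$ on $nm_j$ of them. They skip a game by enlarging $S$ arbitrarily and applying Lemma 1.

By (5), we may take $L=2^{nmks_k^2}$ in Lemma 2. With $M=L\,2^{\lceil n\delta\rceil}$, the error vanishes. Alice sends the remaining common randomness to both players. Since $\delta>0$ is arbitrary, the rate
$$m\,(N+ks_k^2)\le(1+\varepsilon)Nm$$
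is achievable. This is the upper bound in part (c).

### B. Converse proof

We prove the following slightly stronger form of part (b).

**Proposition 1.** Let $q\ge4$, $s=8q(\ell+q)$, and $N\ge25qs^2$. For every $n\ge1$, a strategy of Schmidt number at most $2^{(1-2/q)nN}$ wins all of $n$ independent instances of $G(\ell,s)$ with probability at most $2^{-qn}$.

The dimension enters through a bound on products of four matrices. For $p^1,p^2,p^3\in\mathcal V$, write $p^4=p^1+p^2+p^3$. If the triple is isotropic, define the sign $\kappa(p^1,p^2,p^3)$ by
$$W_{p^1}W_{p^2}W_{p^3}W_{p^4}=\kappa(p^1,p^2,p^3)\cdot 1 .$$
Otherwise, set $\kappa=0$.

**Lemma 3.** Let $\Gamma_1,\dots,\Gamma_4$ map $\mathcal V^m$ to $D\times D$ matrices, with $\|\Gamma_i(p)\|_4\le1$ for all $i$ and $p$. For independent uniform $p^1,p^2,p^3\in\mathcal V^m$ and $p^4=p^1+p^2+p^3$,
$$\Big|\,\mathbb E\Big[\prod_{t=1}^m\kappa(p^1_t,p^2_t,p^3_t)\,\operatorname{Tr}\big(\Gamma_1(p^1)\Gamma_2(p^2)\Gamma_3(p^3)\Gamma_4(p^4)\big)\Big]\Big|\le\big(D\,2^{-Nm}\big)^{1/3}.$$

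*Proof.* Consider one coordinate. Use (2) to compute the sign, and expand the indicator of isotropy in characters. This gives
$$\kappa(p^1,p^2,p^3)=(-1)^{d(p^4,p^4)}\prod_{i=1}^4\varphi(p^i)\cdot\mathbb E_\alpha(-1)^{f_\alpha},$$
where $\alpha=(\alpha_{12},\alpha_{13},\alpha_{23})$ is uniform in $\mathbb F_2^3$ and
$$f_\alpha=\sum_{1\le i<i'\le3}\Big(d(p^i,p^{i'})+\alpha_{ii'}[p^i,p^{i'}]\Big).$$
Absorb the phases that depend on a single $p^i$ into $\Gamma_i$, and fix a value of $\alpha$ in every coordinate. It suffices to bound the resulting expectation, which we denote by $T$.

There are three ways to parametrize $(p^1,p^2,p^3,p^4)$ by independent uniform vectors $u,v,z$. In each of them, for fixed $z$, the function $f_\alpha$ is a multiple of $[u,v]$, plus a function of $u$, plus a function of $v$:

| | $(p^1,p^2,p^3,p^4)$ | Coefficient of $[u,v]$ |
|---|---|---|
| 1 | $(u,\ u+z,\ v,\ v+z)$ | $\alpha_{13}+\alpha_{23}$ |
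| 2 | $(u,\ v,\ v+z,\ u+z)$ | $\alpha_{12}+\alpha_{13}$ |
| 3 | $(u,\ v,\ u+z,\ v+z)$ | $1+\alpha_{12}+\alpha_{23}$ |

In the first two rows, the term $d(u,v)$ occurs twice and cancels. In the third, it combines with $d(v,u)$ to give $[u,v]$.

The three coefficients sum to $1$ modulo 2. Thus, if $m_i$ is the number of coordinates whose coefficient in row $i$ equals $1$, then
$$m_1+m_2+m_3\ge m .$$

By Parseval's identity, the kernel $(-1)^{[u,v]}$ has operator norm $2^{-N}$ on $L^2(\mathcal V)$ with the uniform probability measure. The constant kernel has norm $1$. The product kernel $H_i$ of row $i$ therefore satisfies
$$\big|\mathbb E_{u,v}\,H_i(u,v)\langle\xi(u),\zeta(v)\rangle\big|\le2^{-Nm_i}\max_u\|\xi(u)\|\max_v\|\zeta(v)\| \tag{7}$$
for all functions $\xi,\zeta$ with values in a Hilbert space. We apply (7) for each fixed $z$, absorbing the remaining signs into $\xi$ and $\zeta$.

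In row 1, the trace pairs $\Gamma_1\Gamma_2$, a function of $u$, with $\Gamma_3\Gamma_4$, a function of $v$. Both have Hilbert–Schmidt norm at most $1$, by Hölder's inequality. Hence $|T|\le2^{-Nm_1}$.

In row 2, the trace pairs $\Gamma_4\Gamma_1$ with $\Gamma_2\Gamma_3$, by cyclicity. Hence $|T|\le2^{-Nm_2}$.

In row 3, write the trace as
$$\sum_{i_1,i_2,i_3,i_4}\big[(\Gamma_1)_{i_1i_2}(\Gamma_3)_{i_3i_4}\big]\,\big[(\Gamma_2)_{i_2i_3}(\Gamma_4)_{i_4i_1}\big].$$
The two vectors have norms $\|\Gamma_1\|_2\|\Gamma_3\|_2$ and $\|\Gamma_2\|_2\|\Gamma_4\|_2$. Since $\|\Gamma_i\|_2\le D^{1/4}$, we get $|T|\le D\,2^{-Nm_3}$.

Multiplying the three bounds gives $|T|^3\le D\,2^{-Nm}$. ∎

*Proof of Proposition 1.* By convexity, assume that the state is pure, with Schmidt rank $D\le2^{(1-2/q)nN}$. Restrict both sides to the Schmidt support, and let $\rho$ be the reduced state. After transposing Charlie's POVMs in the Schmidt basis, all probabilities have the form $\operatorname{Tr}(F\rho^{1/2}\Lambda\rho^{1/2})$. Throughout the proof, $t$ indexes the instances, and $U,y,c,\chi$ denote sequences over the instances.

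*Step 1: Removing the lists.* Let $w$ be the probability of winning all instances. Let Bob select a uniform valuation $\chi_t$ from each list. Let $w_0$ be the probability that $\chi_t(y_t(i))=c_t(i)$ for all $t$ and $i$. Each list has at most $4^\ell$ elements, so
$$w\le4^{\ell n}w_0 . \tag{8}$$

*Step 2: Fourier expansion.* For $a_t\in\mathbb F_2^s$, put $y_t\cdot a_t=\sum_ia_t(i)y_t(i)$. Define a sign $\theta$ by
$$\prod_iW_{y_t(i)}^{a_t(i)}=\theta(y_t,a_t)\,W_{y_t\cdot a_t}.$$
The indicator of agreement in instance $t$ is then
$$\mathbb E_{a_t}\Big[\chi_t(y_t\cdot a_t)\,\theta(y_t,a_t)\prod_ic_t(i)^{a_t(i)}\Big].$$

Fix $a=(a_1,\dots,a_n)$, and let $A=\{t:a_t\ne0\}$. Let $\{F_{\chi|U}\}$ be Bob's marginal POVM for $\chi=(\chi_t)_{t\in A}$. Define the Hermitian matrices
$$O(y)=\sum_c\prod_t\Big(\theta(y_t,a_t)\prod_ic_t(i)^{a_t(i)}\Big)\Lambda_{c|y},\qquad \Gamma(y)=\rho^{1/8}O(y)\rho^{1/8},$$
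$$\widehat\Gamma_U(\chi)=\mathbb E_{y|U}\Big[\Gamma(y)\prod_{t\in A}\chi_t(y_t\cdot a_t)\Big].$$
Since $\|O(y)\|_\infty\le1$ and $\|\rho^{1/8}\|_8=1$, we have $\|\Gamma(y)\|_4\le1$. Moreover, $w_0=\mathbb E_a\beta_a$, where
$$\beta_a=\mathbb E_U\sum_\chi\operatorname{Tr}\big(\rho^{3/8}F_{\chi|U}\rho^{3/8}\,\widehat\Gamma_U(\chi)\big).$$

*Step 3: Eliminating Bob's measurement.* The Araki–Lieb–Thirring inequality [22] states that $\operatorname{Tr}(RFR)^\nu\le\operatorname{Tr}(R^\nu F^\nu R^\nu)$ for $R,F\ge0$ and $\nu\ge1$. With $\nu=4/3$, it gives
$$\sum_\chi\big\|\rho^{3/8}F_{\chi|U}\rho^{3/8}\big\|_{4/3}^{4/3}\le\sum_\chi\operatorname{Tr}\big(\rho F_{\chi|U}^{4/3}\big)\le1 .$$
By Hölder's inequality,
$$\beta_a^4\le\mathbb E_U\sum_\chi\operatorname{Tr}\,\widehat\Gamma_U(\chi)^4 .$$

Expand the fourth power using four copies $y^1,\dots,y^4$ that are independent given $U$. For $t\in A$, the vectors $p^i_t=y^i_t\cdot a_t$ are independent and uniform in $U_t$. The sum $\sum_{\chi_t}\prod_{i=1}^4\chi_t(p_t^i)$ vanishes unless
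$$p_t^4=p_t^1+p_t^2+p_t^3, \tag{9}$$
in which case it equals $2^r\kappa(p_t^1,p_t^2,p_t^3)$. The event (9) has probability $2^{-r}$ for every $U_t$. Therefore
$$\beta_a^4\le\mathbb E\Big[\prod_{t\in A}\kappa(p_t^1,p_t^2,p_t^3)\,\operatorname{Tr}\big(\Gamma(y^1)\Gamma(y^2)\Gamma(y^3)\Gamma(y^4)\big)\Big], \tag{10}$$
where the expectation is conditioned on (9) for all $t\in A$. The instances remain independent, and the integrand does not involve $U$.

*Step 4: Passing to uniform isotropic tuples.* For $t\in A$, complete $a_t$ to a basis of $\mathbb F_2^s$. This gives an invertible linear change of variables $y_t^i\leftrightarrow(p_t^i,z_t^i)$, with $z_t^i\in\mathcal V^{s-1}$. The free variables of instance $t$ in (10) are
$$v_t=(p_t^1,p_t^2,p_t^3,z_t^1,z_t^2,z_t^3,z_t^4).$$
Given $U_t$, these are $M=4s-1$ independent uniform vectors of $U_t$.

Let $\mu$ be the law of $v_t$, and let $\mu_0$ be the uniform law on all isotropic $M$-tuples, including the linearly dependent ones. We claim that
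$$\mu\ge(1-2^{-s})\,\mu_0 . \tag{11}$$
For isotropic $v$, we have $\mu(v)=2^{-rM}\Pr(U_t\supseteq\operatorname{span}v)$. By Witt's theorem, this depends only on the rank of $v$, and it is nonincreasing in the rank. Its minimum is thus its common value on the linearly independent tuples. Those tuples have total mass at least $1-2^{M-r}\ge1-2^{-s}$, which proves (11).

We may therefore generate $v_t$ from $\mu_0$ with probability $1-2^{-s}$, and from a residual law otherwise. Let $I\subseteq A$ be the set of instances in which $\mu_0$ is used. When $a$ is also random, each instance lies outside $I$ independently, with probability at most $2^{1-s}$.

*Step 5: Applying Lemma 3.* Fix $a$, $I$, and all variables of the instances outside $I$. Let $T$ be the resulting conditional expectation in (10). By Hölder's inequality, $|T|\le1$.

For a second bound, note that a uniform $M$-tuple is isotropic with probability at least $2^{-M(M-1)/2}\ge2^{-8s^2}$, since its $i$-th vector must satisfy at most $i-1$ homogeneous linear equations. At the cost of a factor $2^{8s^2|I|}$, we may thus take $v_t$ uniform in $\mathcal V^M$ for $t\in I$ and insert the indicators of isotropy.

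Now fix the vectors $z_t^i$. The term vanishes unless they are jointly isotropic in every instance. The remaining conditions are of two kinds.

- Each $p_t^i$ must be orthogonal to all the $z$-vectors of instance $t$. For $i=4$, this follows from the other three conditions.
- The triple $(p_t^1,p_t^2,p_t^3)$ must be isotropic. This is already enforced by $\kappa$.

For $p^i\in\mathcal V^I$, let $\Gamma_i(p^i)=\Gamma(y^i)$ if $p^i$ satisfies the conditions of the first kind, and let $\Gamma_i(p^i)=0$ otherwise. In the former case, $y^i$ is a valid question sequence. Lemma 3 now yields
$$|T|\le2^{8s^2|I|}\big(D\,2^{-N|I|}\big)^{1/3}=\big(D\,2^{-(N-24s^2)|I|}\big)^{1/3}. \tag{12}$$

*Step 6: Collecting the bounds.* If $|I|\ge(1-1/q)n$, then
$$\log D-(N-24s^2)|I|\le n\,(24s^2-N/q)\le-s^2n,$$
so (12) gives $|T|\le2^{-s^2n/3}\le2^{-sn/q}$. By the union bound,
$$\Pr\big(|I|<(1-1/q)n\big)\le2^n\,2^{(1-s)n/q}\le2^{(2-s/q)n}.$$
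Together with Jensen's inequality and (10), these bounds give
$$w_0^4\le\mathbb E_a\beta_a^4\le\mathbb E|T|\le2^{(3-s/q)n}.$$
Since $s/q=8\ell+8q$, equation (8) implies $w\le2^{(3/4-2q)n}\le2^{-qn}$. ∎

Part (b) of Theorem 1 follows, because $q\ge4/\varepsilon$.

For the lower bound in part (c), choose $j$ that maximizes $m_j$, and suppose that a rate below $(1-\varepsilon)Nm_j$ were achievable. Since $\omega_j$ is perfect, the codes would win all $nm_j$ instances of $G_j$ with probability tending to one. This contradicts part (b), applied with the questions of the other factors fixed. Theorem 1 is proved. ∎

## V. Single Target Analysis

We prove Theorem 2.

### A. Achievability proof

*Encoding.* The players keep $k$ pools of registers, where those in pool $j$ are in the state $\sigma_{\ell_j}$. Let $\Delta=\lceil n^{2/3}\rceil$. Initially, pool 1 has $\lceil n/k\rceil+\Delta$ registers, and every other pool has $2\Delta$. These are prepared from EPR pairs by Lemma 1, using $nN/k+o(n)$ pairs in total.

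When an instance of level $j$ arrives, the players take the first register in pool $j$ and carry out steps A)–C) of Section IV-A. They move it to pool $j+1$, or discard it if $j=k$. Both players know the levels, so they select the same register. If the required pool is empty, they answer arbitrarily.

*Error analysis.* Let $n_j(t)$ count the occurrences of level $j$ among the first $t$ instances. By Hoeffding's inequality and the union bound, with probability tending to one,
$$|n_j(t)-t/k|\le\Delta\qquad\text{for all } j\le k,\ t\le n .$$
On this event, $n_1(t)\le\lceil n/k\rceil+\Delta$, and $n_j(t)\le2\Delta+n_{j-1}(t)$ for $j\ge2$. Hence a register is always available.

For each such sequence of levels, the analysis of Section IV-A shows that the instances are independent, with the required distributions. The total error therefore vanishes. By Lemma 2 and (5), the common randomness costs an additional rate of at most $s_k^2\le\varepsilon N/k$. This replacement does not affect the order in which the instances are answered.

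### B. Converse proof

Every sequence of $n$ levels contains some level at least $n/k$ times. Condition on the levels and on the questions of the other instances. By Theorem 1(b), a code of rate at most $(1-\varepsilon)N/k$ wins all instances with probability at most $2^{-4n/(k\varepsilon)}$. Since $\overline\omega$ is perfect, this proves the lower bound in part (b).

For part (a), first consider a pure state $|\psi\rangle$ that wins with probability $\gamma$. Let $L=(1-2/q)N$. Split its Schmidt decomposition as $|\psi\rangle=|\psi'\rangle+|\psi''\rangle$, where $|\psi'\rangle$ contains the terms of probability at least $2^{-L}$. Then $|\psi'\rangle$ has Schmidt rank at most $2^L$, and the entropy of entanglement of $|\psi\rangle$ is at least $L\|\psi''\|^2$.

Let $0\le\Omega\le1$ be the operator whose expectation is the winning probability. Proposition 1 with $n=1$, averaged over the levels, gives $\langle\psi'|\Omega|\psi'\rangle\le2^{-q}$. Thus
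$$\sqrt\gamma=\|\Omega^{1/2}\psi\|\le2^{-q/2}+\|\psi''\| .$$
It follows that $\|\psi''\|^2\ge\gamma-2^{1-q/2}\ge\gamma-2/q$, as $q\ge4$. The entropy is therefore at least
$$(\gamma-2/q)(1-2/q)N\ge(\gamma-\varepsilon)N .$$
This bound is affine in $\gamma$. Averaging it over a pure-state decomposition gives the bound on $E_F$. Theorem 2 is proved. ∎

## VI. Cost Profile Analysis

We prove Corollary 3. The function $x\mapsto f(|x_1|,\dots,|x_h|)$ is a norm that is invariant under sign changes. By duality, there is a compact set $\mathcal W\subset\mathbb R_+^h$ such that $f(m)=\max_{w\in\mathcal W}\langle w,m\rangle$ for all $m\in\mathbb R_+^h$.

For an integer $M$, round every vector of $M\mathcal W$ down coordinatewise. This produces finitely many nonnegative integer vectors $w_1,\dots,w_k$. Rounding reduces each inner product by at most $\|m\|_1$, which is bounded by a constant multiple of $f(m)$. Hence, for large $M$,
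$$(1-\varepsilon/2)Mf(m)\le\max_j\langle w_j,m\rangle\le Mf(m)\qquad\text{for all } m\in\mathbb R_+^h .$$

Apply Theorem 1 with this $k$ and with $\varepsilon/2$, and set $\tau_i=\bigotimes_j\omega_j^{\otimes w_j(i)}$. The product $\bigotimes_i\tau_i^{\otimes m_i}$ contains exactly $\langle w_j,m\rangle$ copies of $\omega_j$. Theorem 1(c) gives the claim, with $\lambda=NM$. ∎

## VII. Summary and Discussion

### A. Summary

Any number of suitably chosen correlations can be coordinated independently for nearly the price of one, although each separately needs nearly the entire resource. Consequently, no quantity that is additive over products can approximate the coordination rate of all targets within a constant factor. The least entanglement of formation needed for one copy cannot do so either.

### B. Device-independent certification

A device that generates $\overline\omega$ from a fresh state in each round needs at least $(1-\varepsilon)N$ ebits per round. By Theorem 2, devices with quantum memory can produce an asymptotically indistinguishable transcript with about $N/k$ ebits per round, without ever communicating. A single-round entanglement bound therefore cannot in general be multiplied by the number of rounds, even when the observed data look independent and identically distributed.

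### C. Open problems

Our results do not give a formula for the rate of a general target. The construction also has two restrictions.

First, the reuse of a register relies on the promise that Charlie's vectors lie in Bob's subspace. We do not obtain the product distribution on question pairs outside this promise. It remains open whether the same separation holds when the two players' questions are independent.

Second, our $N_0$ is exponential in $k$, so the ratio obtained in Theorem 2 is of order $\log N$. We do not know whether a bounded coordination rate can coexist with an unbounded entanglement requirement for one copy at constant error.
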